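# A SHARP LOWER BOUND FOR MINIMIZATION ALONG HESSIAN EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's modified Newton method replaces the Newton step by a sweep of $n$ exact line searches along the eigenvectors of the Hessian. On self-concordant functions with initial optimality gap $\Delta$, the worst-case number of sweeps needed to bring the gap below $\Delta/4$ is shown to have exact order $(\Delta+\sqrt\Delta)\log n$, for large $n$ and $\Delta\ge C/\log^2 n$. This holds for every deterministic rule that orders the eigenvectors at the start of a sweep from the values, gradients and Hessians at the iterates. Random ordering removes the logarithm. On convex functions with bounded second and third derivatives, sweeps in order of decreasing eigenvalues can need a number of iterations proportional to $n$ to reach a fixed accuracy.

## 1. Introduction

The last application in [McCormick, 1980] is a method that diagonalizes the Hessian and then minimizes along each eigenvector in turn. Theorem 6 of that paper states that if the generated points have a single accumulation point, then it satisfies the first and second order necessary conditions. On a strictly convex quadratic, one such sweep is exactly a Newton step. One may therefore hope to strengthen the theorem to the dimension-free guarantees that Newton's method has on self-concordant functions.

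This paper shows that, with a deterministic order fixed at the start of each sweep, a factor of exact order $\log n$ is lost. Section 3 gives the upper bounds. Section 4 gives the main result, a matching lower bound on a function that steepest descent minimizes in one step. Section 5 treats functions that need not be self-concordant.

## 2. Ordering Procedures

Let $f$ be twice continuously differentiable on an open convex set $H\subseteq\mathbb R^n$, $n\ge2$. At iteration $k$, let $e_1,\dots,e_n$ be orthonormal eigenvectors of $\nabla^2f(x_k)$. Put $y_0=x_k$, let $y_j$ minimize $f$ on the line $y_{j-1}+te_j$ within $H$, and put $x_{k+1}=y_n$. This is a *sweep*. For strictly convex $f$, McCormick's three optimal step size procedures give the same $y_j$. Two ways of ordering the directions will be considered.

DETERMINISTIC ORDER (OP I):

The ordered eigenbasis is any prescribed function of the data $x_i$, $f(x_i)$, $\nabla f(x_i)$, $\nabla^2f(x_i)$, $0\le i\le k$.

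RANDOM ORDER (OP II):

At each iteration, an eigenbasis is chosen and then put in a fresh, uniformly random order.

OP I includes sorting by eigenvalue, by gradient component, and by predicted decrease. It does not include reordering in the middle of a sweep.

A function $f\in C^3(H)$ is called *self-concordant* here if its Hessian is positive definite, it tends to infinity at the boundary of $H$, and

$$|D^3f(x)[u,u,u]|\le2\|u\|_x^3,\qquad \|u\|_x^2=u^T\nabla^2f(x)u .$$

Its minimum $f^*$ is assumed to be attained, and $f(x)-f^*$ is the *gap*. The following facts are standard [Nesterov and Nemirovskii, 1994], [Nesterov, 2018, Chapter 5]. If $\rho=\|y-x\|_x<1$, then $y\in H$ and

$$(1-\rho)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-\rho)^{-2}\nabla^2f(x).\tag{1}$$

If $\lambda(x)=[\nabla f(x)^T\nabla^2f(x)^{-1}\nabla f(x)]^{1/2}\le1/2$, then

$$f(x)-f^*\le\lambda(x)^2.\tag{2}$$

The function $-\log(s^2-\|w\|^2)$ satisfies the self-concordance inequality on the cone $\|w\|<s$. From gap $\Delta$, the damped Newton method reaches gap $\epsilon\le 1/2$ in $O(1+\Delta+\log_2\log_2(1/\epsilon))$ steps, in every dimension.

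The closest earlier work concerns fixed coordinate directions. Taking the triangular part of a matrix can increase its norm by a factor of order $\log n$, and by no more [Kwapień and Pełczyński, 1970]. This governs the worst case of Gauss–Seidel iteration [Oswald, 1994] and enters bounds for cyclic coordinate descent on quadratic [Sun and Hong, 2015] and nonquadratic functions [Cheung and Cole, 2016]. Polynomial losses on quadratics are established in [Sun and Ye, 2021]. Random ordering removes the logarithm for quadratics [Oswald and Zhou, 2017]; for general smooth strongly convex functions see [arXiv:2612.09654]. Lemma 1 belongs to this line of work and is not claimed as new.

Lower bounds for fixed coordinates do not transfer to McCormick's method. It solves every strictly convex quadratic in one sweep, and it recomputes its directions so that each sweep begins with no second order coupling between them. The example in Section 4 creates the coupling during a sweep and removes it before the next Hessian is evaluated. Adapting an example to an algorithm's choices is the resisting oracle idea of [Nemirovski and Yudin, 1983].

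Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. Matrices and derivatives carry the Euclidean operator norm.

## 3. Upper Bounds

*Lemma 1:* Let $e_1,\dots,e_n$ be an orthonormal basis, let $z_j=\sum_{i\le j}t_ie_i$, and suppose $\|z_n\|\le a$. Let $R$ be a map into $\mathbb R^n$ with $R(0)=0$ that is $\Lambda$-Lipschitz on a set containing $z_0=0,z_1,\dots,z_n$. Put

$$S^2=\sum_j\big(e_j^T[R(z_n)-R(z_j)]\big)^2 .$$

(i) $S\le\lceil\log_2n\rceil\Lambda a$.

(ii) Suppose a fixed basis is put in uniformly random order, each $t_j$ is determined by $e_1,\dots,e_j$, and $R,\Lambda,a$ are fixed. Then $\mathbb ES^2\le49\Lambda^2a^2$.

*Proof:* (i) Put $b=\lceil\log_2n\rceil$ and $z_j=z_n$ for $j>n$. Let $j(h)$ be the least multiple of $2^h$ that is at least $j$. Then

$$R(z_n)-R(z_j)=\sum_{h=0}^{b-1}[R(z_{j(h+1)})-R(z_{j(h)})].$$

Fix $h$ and a dyadic interval of $2^{h+1}$ indices. The bracket vanishes for $j$ in the right half. On the left half it is a single vector, whose squared norm is at most $\Lambda^2\sum t_i^2$, summed over the right half. By Bessel's inequality each $h$ contributes at most $\Lambda a$ to $S$.

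(ii) Put $n_h=\lfloor n/2^h\rfloor$ and $j_h=n-n_h$. Stage $h$ consists of the indices $j_h<j\le j_{h+1}$. Let $u_h^2$ be the expected sum of $t_j^2$ over this stage, so that $\sum u_h^2\le a^2$. For $j$ in stage $h$, write

$$R(z_{j-1})=[R(z_{j-1})-R(z_{j_h})]+\sum_{i<h}[R(z_{j_{i+1}})-R(z_{j_i})].$$

Given the first $j-1$ directions, $e_j$ is uniform among at least $n_{h+1}+1\ge n_h-n_{h+1}$ orthonormal vectors. Given only the first $j_{i+1}$ directions, it is uniform among $n_{i+1}$ vectors, and $n_h/n_{i+1}\le2^{i+1-h}$. Hence

$$\Big(\mathbb E\sum_{j\text{ in stage }h}(e_j^TR(z_{j-1}))^2\Big)^{1/2}\le\Lambda\Big(u_h+\sum_{i<h}2^{(i+1-h)/2}u_i\Big).$$

By Young's convolution inequality, the corresponding quantity for all $j$ is at most $5\Lambda a$. The terms $R(z_n)$ and $R(z_j)-R(z_{j-1})$ each contribute at most $\Lambda a$ more to $(\mathbb ES^2)^{1/2}$. Q.E.D.

*Theorem 1* [Upper Bounds]: Let $f$ be self-concordant, let $\Delta=f(x_0)-f^*$, and let $0<\epsilon\le1/2$. Put

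$$T(A)=2A(\Delta+2\sqrt\Delta)+\lceil\log_2\log_2(1/\epsilon)\rceil .$$

With any ordering, the gap is at most $\epsilon$ after at most $T(96\lceil\log_2n\rceil)$ sweeps. With OP II, the expected number of sweeps needed is at most $2T(960)$.

*Proof:* Let $A=96\lceil\log_2n\rceil$ or $A=960$, respectively. Consider a sweep from $x$ to $x^+$, and fix $0<\eta\le1/(2A)$. We first show that

$$f(x)-f(x^+)>\eta\quad\text{or}\quad f(x^+)-f^*\le A^2\eta^2.\tag{3}$$

For OP II, the claim is that (3) has probability at least $1/2$.

Choose affine coordinates in which $x=0$ and $\nabla^2f(0)=I$. The search directions are conjugate, so after normalization they are orthonormal in these coordinates. The distance from $0$ increases along the polygon $y_0,\dots,y_n$. Its part in the ball of radius $1/2$ consists of orthogonal segments. On each of them $f$ is nonincreasing and, by (1), has second derivative at least $1/4$. Therefore

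$$f(x)-f(x^+)\ge\tfrac18\min(\|x^+\|,\tfrac12)^2 .$$

If the first alternative of (3) fails, it follows that $\|x^+\|\le a:=\sqrt{8\eta}<1/2$.

By (1), the map $R(z)=\nabla f(z)-\nabla f(0)-z$ is $6a$-Lipschitz on the ball of radius $a$. Since $e_j^T\nabla f(y_j)=0$ and $e_j^T(y_n-y_j)=0$,

$$e_j^T\nabla f(y_n)=e_j^T[R(y_n)-R(y_j)].\tag{4}$$

Lemma 1(i) gives $\|\nabla f(x^+)\|\le A\eta/2$. Then $\lambda(x^+)\le A\eta\le1/2$ by (1), and (2) gives the second alternative. For OP II, apply Lemma 1(ii) to the polygon stopped at its last vertex in the ball of radius $a$. Markov's inequality gives $S\le60a^2=A\eta/2$ with probability at least $1/2$, and (3) follows in the same way.

Let $\gamma>0$ be the current gap. Call the sweep *successful* if (3) holds with the following choice of $\eta$.

Case (i). If $\gamma>1/(2A^2)$, take $\eta=\min(1,\sqrt\gamma)/(2A)$. Then $\eta\le3\gamma/4$ and $A^2\eta^2\le\gamma/4$, so either alternative reduces the gap by at least $\eta$. The concave function $\gamma+2\sqrt\gamma$ falls by at least $\eta(1+\gamma^{-1/2})\ge1/(2A)$. There are thus at most $2A(\Delta+2\sqrt\Delta)$ successes of this kind.

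Case (ii). If $\gamma\le1/(2A^2)$, take $\eta=\gamma$. The first alternative is impossible, so after a success the new gap satisfies

$$\gamma^+\le A^2\gamma^2.\tag{5}$$

After $i$ successes of this kind the gap is at most $2^{-2^i}$.

No sweep increases the gap, so $T(A)$ successes suffice. Under OP II the expected wait for each success is at most two sweeps. Q.E.D.

## 4. The Lower Bound

One slow sweep is constructed first. Its early searches travel a distance of order $r$, which allows the Hessian to change by a matrix of norm of order $r$. The triangular part of that matrix has norm of order $r\log m$, where $m$ is the number of directions involved. A displacement of size $r$ can then cancel a gradient of size $r^2\log m$, one component at a time, just as that component is searched. The last searches switch the perturbation off.

Put

$$\ell_j=\sum_{1\le d<j,\ d\text{ odd}}\frac1d,\qquad \ell=\ell_m,$$

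so that $\frac12\log m\le\ell\le1+\log m$. For $z\in\mathbb R^m$ and a parameter $\lambda$, put

$$\sigma(z)=\frac{z_1+\dots+z_m}{\sqrt m},\qquad q(z)=-\lambda\sigma(z)+\tfrac12\|z\|^2+h(\sigma(z)),$$

where $h(\sigma)=2\sigma-4\log(1+\sigma/2)-\sigma^2/2$. Note that $h'(\sigma)=-\sigma^2/(2+\sigma)$. For $t\in\mathbb R^m$, write $t^j=(t_1,\dots,t_j,0,\dots,0)$.

*Lemma 2* [One Slow Sweep]: Let $m$ exceed an absolute constant, and let $8/\ell\le\lambda\le2$. There exist $r>0$ with $\lambda/\ell\le r^2\le2\lambda/\ell$, vectors $t,v\in\mathbb R^m$ with $\sigma(v)=0$ and $\|v\|=\sqrt2$, and a function $\Psi\in C^\infty(\mathbb R^m)$ such that:

(a) $\partial_j(q+\Psi)(t^j)=0$ for $j=1,\dots,m$;

(b) $\|t\|\le3r$, $\sigma(t)\ge1/\ell$, and $0\le\sigma(t^j)\le10/\ell$ for all $j$;

(c) $\Psi(z)=0$ whenever $v^Tz\le r/3$, and $v^Tt<r/3$;

(d) $\|D^i\Psi(z)\|\le Cr^{3-i}$ for $0\le i\le3$ and $\|z\|\le100r$.

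*Proof:* Set

$$p=\Big\lceil\frac m{\lambda\ell}\Big\rceil,\quad\beta=\sqrt{\frac pm},\quad r=\lambda\beta,\quad g=\frac\lambda{\sqrt m}=\frac r{\sqrt p},\quad\tau=\frac{g\beta}{1+\beta^2},\quad\kappa=\frac1{\beta\ell}.$$

For large $m$ we have $1/(\lambda\ell)\le\beta^2\le2/(\lambda\ell)\le1/4$. This gives the bounds on $r^2$, and also

$$1/\ell\le r\beta\le2/\ell,\qquad\kappa\le r,\qquad\tau\le r/\sqrt m .$$

In particular $r\le2/\sqrt\ell$ is small, uniformly in $\lambda$.

Divide the coordinates into the first $p$, the middle $N=m-2p$, and the last $p$. Prescribe the middle steps as

$$t_{p+j}=\tau(\varepsilon_j+\beta),\qquad\varepsilon_j=(-1)^{j-1},\qquad1\le j\le N.$$

The other steps will be chosen in $I=[0.9g,1.1g]$.

Property (b) holds for every such choice. Indeed, $\|t\|^2\le(2.42+2.25)r^2$. Each outer group contributes between $0.9r\beta$ and $1.1r\beta$ to $\sigma$. Each initial part of the middle group contributes between $0$ and $(r/m)(1+m\beta)\le2r\beta$. Hence $\sigma(t)\ge1.8r\beta$ and $0\le\sigma(t^j)\le5r\beta$. It also follows that

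$$\partial_jq(t^j)=t_j-g+\frac{h'(\sigma(t^j))}{\sqrt m},\qquad|h'(\sigma(t^j))|\le4r^2.\tag{6}$$

The last term of $\partial_jq(t^j)$ has absolute value at most $2rg<0.1g$. By the intermediate value theorem, $t_1,\dots,t_p$ can be chosen successively in $I$ so that $\partial_jq(t^j)=0$.

Define an $N\times N$ matrix $B$ by $B_{ji}=\varepsilon_i/(j-i)$ when $j-i$ is odd, and $B_{ji}=0$ otherwise. It is symmetric. It equals $(\Gamma D-D\Gamma)/2$, where $D=\operatorname{diag}(\varepsilon_j)$ and $\Gamma$ has zero diagonal and off-diagonal entries $1/(j-i)$. Hilbert's inequality states that $\|\Gamma\|\le\pi$ (see [Montgomery and Vaughan, 1974]), so $\|B\|\le\pi$. The choice of the middle steps gives the two identities

$$\sum_{i\le j}B_{ji}t_{p+i}=\tau(1-\beta\varepsilon_j)\ell_j,\qquad g-t_{p+j}=\kappa\tau(1-\beta\varepsilon_j)\ell.\tag{7}$$

Put

$$b_j=\kappa\tau(1-\beta\varepsilon_j)(\ell-\ell_j)-\frac{h'(\sigma(t^{p+j}))}{\sqrt m},\qquad Q(u)=\frac\kappa2u^TBu+b^Tu .$$

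We have $0\le\ell-\ell_j\le1+\log(m/j)$, and

$$\sum_{j\le m}(1+\log(m/j))^2\le m\int_0^1(1-\log u)^2\,du=5m .$$

Thus $\|b\|\le8r^2$ and $\|\kappa B\|\le\pi r$.

Let $v$ have entries $p^{-1/2}$, $0$ and $-p^{-1/2}$ on the first, middle and last groups. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define

$$\Psi(z)=\chi(v^Tz/r)\,Q(z_{p+1},\dots,z_{p+N}).$$

The bounds on $b$ and $\kappa B$ give (d). For (a) there are three cases.

Case (i). For $j\le p$, we have $\partial_j\Psi(t^j)=0$ because $Q(0)=0$.

Case (ii). For $1\le j\le N$, we have $v^Tt^{p+j}\ge0.9r$, so $\chi=1$ near $t^{p+j}$. By (7) and (6),

$$\partial_{p+j}\Psi(t^{p+j})=g-t_{p+j}-\frac{h'(\sigma(t^{p+j}))}{\sqrt m}=-\partial_{p+j}q(t^{p+j}).$$

Case (iii). For $j>p+N$, whatever the last steps are, $|\partial_j\Psi(t^j)|\le Cr^3/(r\sqrt p)=Crg$. For large $m$, (6) shows that $\partial_j(q+\Psi)(t^j)$ is negative at $t_j=0.9g$ and positive at $t_j=1.1g$. Choose the last steps successively as zeros in $I$. The definition of $\Psi$ does not involve them.

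Finally $v^Tt\le1.1r-0.9r<r/3$, which gives (c). Q.E.D.

These sweeps are now placed one after another near the axis of a cone.

*Theorem 2* [Lower Bound for OP I]: There are absolute constants $n_0,c,C$ with the following property. Let $n\ge n_0$, let $\Delta\ge C/\log^2n$, and fix any rule of type OP I. Then there exist a $C^\infty$ self-concordant function $f$ of $n$ variables, a point $x_0$ with gap $\Delta$, and an integer

$$K\ge c(\Delta+\sqrt\Delta)\log n$$

such that $f(x_K)-f^*\ge\Delta/4$. Moreover:

- The Hessians at $x_0,\dots,x_{K-1}$ have simple eigenvalues.
- At every point $y_j$ of these $K$ sweeps, the Hessian has condition number at most $1+C/\sqrt{\log n}$.
- One exact steepest descent step from $x_0$ reaches the minimizer.

*Proof:* Take $m=\lfloor\sqrt n\rfloor$, so that $\ell\ge\frac15\log n$ for large $n$. Let $L\ge20/\ell$ be a parameter, to be fixed at the end.

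*The scales.* Put $K=\lfloor L\ell/10\rfloor$ and $s_0=e^{-L}$. For $0\le k<K$, apply Lemma 2 with $\lambda_k=2(1-s_k)$ to obtain $r_k,t(k),v_k,\Psi_k$, and set

$$s_{k+1}=s_k\big(1+\sigma(t(k))/2\big).$$

By (b),

$$1/(4\ell)\le\log(s_{k+1}/s_k)\le5/\ell.\tag{8}$$

Inductively $s_k\le e^{-L/2}$ for $k\le K$. Hence $\lambda_k\ge\frac12\min(L,2)\ge8/\ell$, and the lemma does apply at each stage.

Any two of the $\lambda_k$ have ratio at most $(1-e^{-L})/(1-e^{-L/2})\le2$. With $\delta=4\max_k r_k$, it follows that

$$\delta/8\le r_k\le\delta/4,\qquad\delta\le8/\sqrt\ell .$$

*The directions.* Write $x=(s,w)\in\mathbb R\times\mathbb R^{n-1}$, and let $H=\{\|w\|<s\}$. Choose mutually orthogonal subspaces $W_0,\dots,W_{m-1}$ of $\mathbb R^{n-1}$, each of dimension $m-1$. Extend the indexing by $W_{k+m}=W_k$. Let $w^{(k)}=\Pi_kw$ be the orthogonal projection of $w$ on $W_k$.

Call an index $k<K$ *active* at $s$ if $|\log(s/s_k)|\le2\delta$. Since $m/(4\ell)>4\delta$, inequality (8) shows that two indices active at the same $s$ differ by less than $m$. Their subspaces are therefore orthogonal.

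In $E_k=\mathbb R\times W_k$, fix an orthonormal basis $a_{k,1},\dots,a_{k,m}$ whose members all have $s$-component $1/\sqrt m$. For permutations $\pi_0,\dots,\pi_{K-1}$ of $\{1,\dots,m\}$, as yet arbitrary, define

$$z^{(k)}_j(x)=\frac2{s_k}\,a_{k,\pi_k(j)}^T\big(x-(s_k,0)\big).$$

Then

$$s=s_k\big(1+\sigma(z^{(k)})/2\big),\qquad\frac{4\|w^{(k)}\|^2}{s_k^2}=\|z^{(k)}\|^2-\sigma(z^{(k)})^2.\tag{9}$$

Because $\sigma(v_k)=0$, the number $v_k^Tz^{(k)}$ is a linear function of $w^{(k)}$ alone, and

$$|v_k^Tz^{(k)}|\le2\sqrt2\,\|w^{(k)}\|/s_k.\tag{10}$$

*The function.* Fix a smooth function $\zeta$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\varphi(s)=4(s-1-\log s)$, and define

$$F_0=\varphi(s)-2\log\Big(1-\frac{\|w\|^2}{s^2}\Big)=4s-4-2\log(s^2-\|w\|^2),$$

$$\begin{aligned}P={}&\frac{2\|w\|^2}{s^2}+2\log\Big(1-\frac{\|w\|^2}{s^2}\Big)\\&+\sum_{k<K}\zeta\Big(\frac{\log(s/s_k)}\delta\Big)\Big[2(s_k^{-2}-s^{-2})\|w^{(k)}\|^2+\Psi_k(z^{(k)})\Big],\end{aligned}$$

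$$F=F_0+\zeta\Big(\frac{\|w\|}{\delta s}\Big)P .$$

Outside the narrow cone $V=\{s>0,\ \|w\|\le2\delta s\}$ we have $F=F_0$, which is self-concordant.

Say that a function has *order $i$* if its $d$th derivative is bounded on $V$ by $C\delta^{i-d}s^{-d}$ for $0\le d\le3$. Orders add under multiplication. The cutoff factors have order $0$, and $w/s$ has order $1$. The first line of $P$ has order $4$.

The quadratic terms in the sum add up to $(w/s)^T\Theta(s)(w/s)$, where

$$\Theta(s)=2\sum_k\zeta\big(\log(s/s_k)/\delta\big)\,(s^2/s_k^2-1)\,\Pi_k .$$

The active projections are mutually orthogonal, so $\Theta$ has order $1$ and these terms have order $3$.

At a point of $V$ where $k$ is active, $\|z^{(k)}\|\le10\delta\le80r_k$. By (d), each term containing a $\Psi_k$ has order $3$. By (c) and (10), such a term vanishes with all its derivatives unless $k$ is active and $\|w^{(k)}\|\ge\delta s/100$. Since $\|w\|\le2\delta s$, orthogonality allows at most $200^2$ such indices at any point.

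Thus $F-F_0$ has order $3$. Also $\nabla^2F_0(s,0)=4s^{-2}I$, and $\|D^3F_0\|\le Cs^{-3}$ on $V$. Consequently

$$\|\nabla^2F-4s^{-2}I\|\le C\delta s^{-2},\qquad\|D^3F\|\le Cs^{-3}\qquad\text{on }V.\tag{11}$$

Since $F-F_0$ is bounded, $F$ tends to infinity at the boundary of $H$. For large $n$, (11) therefore shows that $C_0F$ is self-concordant for an absolute constant $C_0\ge1$. Near each point of the axis, $F=\varphi(s)+O(\|w\|^2)$. The minimizer is thus $(1,0)$, with value $0$.

*The intended path.* Let $\omega_k\in W_k$ be the $w$-component of $\frac{s_k}2\sum_it_i(k)a_{k,\pi_k(i)}$, and let $\omega_{-1}=0$. Define the *points of sweep $k$* to be

$$(s_k,0)+\frac{s_k}2\sum_{i\le j}t_i(k)a_{k,\pi_k(i)}+\theta\,(0,\omega_{k-1}),\qquad0\le j\le m,\quad\theta\in\{0,1\}.\tag{12}$$

Put $x_k=(s_k,\omega_{k-1})$. Then $(j,\theta)=(0,1)$ gives $x_k$, and $(j,\theta)=(m,0)$ gives $x_{k+1}$. For $k=0$, all terms below that involve the index $k-1$ are omitted.

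At a point (12), property (b) gives

$$\|w\|\le\tfrac34\delta s,\qquad0\le\log(s/s_k)\le\tfrac38\delta,\qquad0\le\log(s/s_{k-1})\le\tfrac34\delta .$$

So the outer cutoff and the cutoffs with indices $k$ and $k-1$ equal $1$ nearby. The component $w^{(k-1)}$ is $0$ or $\omega_{k-1}$, so $\Psi_{k-1}$ vanishes nearby by (c). For every other active $i\ne k$ we have $w^{(i)}=0$, so $\Psi_i$ also vanishes nearby.

Let $q_k$ be $q$ with $\lambda=\lambda_k$, and put $w'=w-w^{(k)}-w^{(k-1)}$. By (9), in a neighborhood of each point (12),

$$F=\varphi(s_k)+(q_k+\Psi_k)(z^{(k)})+\frac{2\|w^{(k-1)}\|^2}{s_{k-1}^2}+\frac{w'^T(2I+\Theta(s))w'}{s^2}.\tag{13}$$

At the points (12) themselves, $w'=0$.

Near $x_k$ the function $\Psi_k$ vanishes too. By (13), $\nabla^2F(x_k)$ acts as a scalar on $E_k$ and as a scalar on $\{0\}\times W_{k-1}$. It therefore has an orthonormal eigenbasis $\mathcal B_k$ containing $a_{k,1},\dots,a_{k,m}$ and, for $k\ge1$, a vector of $\{0\}\times W_{k-1}$ whose span contains $(0,\omega_{k-1})$.

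The point $x_k$, and the value, gradient and Hessian of $F$ there, do not depend on $\pi_k,\pi_{k+1},\dots$. Choose $\mathcal B_k$ independently of these permutations as well.

*Forcing the path.* Let $D_k$ have eigenvalues $1,\dots,n$ on the basis $\mathcal B_k$, and put

$$f(x)=C_0\Big[F(x)+\eta\sum_{k<K}\zeta\Big(\frac{\|x-x_k\|}\rho\Big)(x-x_k)^TD_k(x-x_k)\Big].$$

Choose $\rho>0$ so that the closed ball of radius $2\rho$ about each $x_k$ lies in $V$ and contains neither $(1,0)$ nor any other point of any sweep. Then choose $\eta>0$ so small that the bracket still satisfies (11) with $C$ doubled, and each $\nabla^2f(x_k)$, $k<K$, has simple eigenvalues. There are finitely many choices of the permutations, so one pair $\rho,\eta$ serves for all of them.

With $C_0$ chosen for the doubled constant, $f$ is self-concordant. Its values and gradients at $(1,0)$ and at all points (12) are those of $C_0F$. Its Hessian at $x_k$ has only the eigenbasis $\mathcal B_k$, up to signs and order.

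The permutations can now be fixed inductively. The data at $x_0,\dots,x_k$ depend only on $\pi_0,\dots,\pi_{k-1}$. Give these data to the rule, and let $\pi_k$ be the relative order in which it lists the directions $a_{k,1},\dots,a_{k,m}$.

Since $f$ is strictly convex, a point with zero directional derivative is the unique minimizer on its line. Formula (13) then determines every search in sweep $k$:

- The search along $a_{k,\pi_k(j)}$ advances the index in (12) from $j-1$ to $j$, by (a).
- The search along the line of $(0,\omega_{k-1})$ changes $\theta$ from $1$ to $0$, wherever it comes in the order.
- Every other search has step zero, since the gradient lies in the span of $E_k$ and $(0,\omega_{k-1})$.

The iterates are therefore $x_0,\dots,x_K$.

*The count.* The initial gap is $C_0\varphi(e^{-L})=4C_0\psi(L)$, where

$$\psi(L)=e^{-L}-1+L=L^2\int_0^1(1-u)e^{-Lu}\,du .$$

Choose $L$ so that this gap equals $\Delta$. Since $\psi(L)\le\min(L,L^2/2)$, we get $L\ge c(\Delta+\sqrt\Delta)$. The hypothesis on $\Delta$ then ensures $L\ge20/\ell$, and

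$$K\ge L\ell/20\ge c(\Delta+\sqrt\Delta)\log n .$$

By (13), (9) and (c),

$$f(x_K)\ge C_0\varphi(s_K)\ge4C_0\psi(L/2)\ge C_0\psi(L)=\Delta/4 .$$

The bound on the condition numbers follows from (11). Finally, $-\nabla f(x_0)$ points along the axis toward $(1,0)$. Q.E.D.

*Comment:* Two sweeps satisfying (5) in Case (ii) of Theorem 1 divide the gap by at least eight. Hence, for $n\ge n_0$ and $\Delta\ge C/\log^2n$, every rule of type OP I needs

$$\Theta\big((\Delta+\sqrt\Delta)\log n\big)$$

sweeps in the worst case to bring the gap below $\Delta/4$. Taking $\Delta=C/\log^2n$ also shows that the gap below which rapid convergence is guaranteed has exact order $1/\log^2n$. For Newton's method this threshold is an absolute constant.

## 5. Applications

The first application is a sharp quantitative form of McCormick's Theorem 6. It does not require convexity of $f$.

*Theorem 3:* Let $\nabla^2f$ be $M$-Lipschitz on the open convex set $H$, and let each search end at a local minimizer on its line. Put $\rho_k=\|x_{k+1}-x_k\|$. Then, for any ordering,

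$$\|\nabla f(x_{k+1})\|\le\lceil\log_2n\rceil M\rho_k^2,\qquad\nabla^2f(x_k)\succeq-M\rho_kI .$$

For $n\ge n_0$ and every rule of type OP I, the first bound is attained up to an absolute factor by a strongly convex function.

*Proof:* The steps are orthogonal, so $\|y_j-x_k\|\le\rho_k$. The map

$$R(z)=\nabla f(x_k+z)-\nabla f(x_k)-\nabla^2f(x_k)z$$

is $M\rho_k$-Lipschitz on the convex set $\{z:\|z\|\le\rho_k,\ x_k+z\in H\}$. Since the $e_j$ are eigenvectors, (4) holds after translating $x_k$ to the origin, and Lemma 1(i) gives the first bound. The second follows from $e_j^T\nabla^2f(y_j)e_j\ge0$ for every $j$.

For sharpness, take $L=1$ in the construction of Theorem 2, and restrict $f$ to $\{\|w\|<2\delta s,\ 1/4<s<2\}$. This set contains the first sweep. By (11), $f$ is strongly convex there and $M\le C$. Also $\rho_0^2\le C/\log n$, whereas $\|\nabla f(x_1)\|\ge|\varphi'(s_1)|\ge c$. Q.E.D.

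Theorem 3 bounds the gradient by the displacement. Self-concordance was used to bound the displacement by the decrease in $f$. Without it, the loss can be proportional to $n$. The following example adapts the equiangular projections of [Oswald and Zhou, 2017], with the Euclidean norm replaced by one whose Hessian vanishes where each sweep ends.

*Theorem 4:* For every sufficiently large $n$, there exist a convex $f\in C^\infty(\mathbb R^n)$ and a unit vector $x_0$ with the following properties. The function is minimized at $0$, and $\|D^2f\|,\|D^3f\|\le C$ everywhere. If the sweeps use decreasing order of eigenvalues, then for all $k\le cn$ the Hessian at $x_k$ has simple eigenvalues and $f(x_k)-f^*\ge1/4$.

*Proof:* Let $U$ be the $2\times n$ matrix with columns $\sqrt{2/n}\,(-\sin(\pi j/n),\cos(\pi j/n))^T$, $1\le j\le n$, so that $UU^T=I$. Let $\nu(u)=(u_1^4+u_2^4)^{1/4}$. Fix a smooth convex $G$ that vanishes on $(-\infty,1/8]$ and has slope $1$ on $[1/4,\infty)$. Writing $x=(\xi_1,\dots,\xi_n)$, put

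$$f(x)=G(\nu(Ux))+\eta\sum_j(n-j)\xi_j^2,\qquad x_0=U^T(1,0)^T .$$

For $0<\eta\le1/n$, the function is smooth, convex and minimized at $0$. The derivative bounds follow from the homogeneity of $\nu$.

First minimize $\nu(Ux)$ cyclically along the coordinates. Let $g^i$ be the vector of dual norm one at polar angle $\pi i/n$. Let $u^i$ be the unique point with $\nu(u^i)=1=(g^i)^Tu^i$. The $i$th search preserves $(g^i)^TUx$, so it ends at $Ux=\alpha_iu^i$, where $\alpha_0=1$ and $\alpha_i=\alpha_{i-1}(g^i)^Tu^{i-1}$. Furthermore,

$$0\le1-(g^i)^Tu^{i-1}\le(g^i-g^{i-1})^T(u^i-u^{i-1})\le\frac Cn\|u^i-u^{i-1}\| .$$

In one sweep the points $u^i$ pass in order around half of the curve $\nu=1$, so these quantities sum to at most $C/n$. Hence $\alpha_i\ge3/4$ throughout the first $cn$ sweeps.

On each of these finitely many lines, $G(\nu(Ux))$ has a unique minimizer. By continuity, for small $\eta$, cyclic coordinate minimization of $f$ keeps $\nu(Ux)\ge1/2$ for as long. Thus $f\ge G(1/2)\ge1/4$ there.

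The quadratic term does not involve $\xi_n$, so each sweep still ends with $Ux$ on the horizontal axis. There $\nabla^2\nu=0$ and $G''=0$, which gives $\nabla^2f(x_k)=2\eta\operatorname{diag}(n-1,\dots,0)$. The coordinate sweeps are therefore exactly the eigenvector sweeps in decreasing order. Q.E.D.

On this function, gradient descent with a suitable constant step has gap at most $C/k$ after $k$ steps, in every dimension.

## REFERENCES

CHEUNG, Y. K. and R. COLE (2016). A unified approach to analyzing asynchronous coordinate descent and tatonnement. arXiv:1612.09171.

KWAPIEŃ, S. and A. PEŁCZYŃSKI (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 43-68.

McCORMICK, G. P. (1980). Convergence theory for unconstrained minimization. Technical Paper Serial T-431, Institute for Management Science and Engineering, The George Washington University.

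MONTGOMERY, H. L. and R. C. VAUGHAN (1974). Hilbert's inequality. *J. London Math. Soc.* (2), 8, 73-82.

NEMIROVSKI, A. S. and D. B. YUDIN (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

NESTEROV, Y. (2018). *Lectures on Convex Optimization*. Springer, Cham.

NESTEROV, Y. and A. NEMIROVSKII (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

OSWALD, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing*, 52, (3), 245-255.

OSWALD, P. and W. ZHOU (2017). Random reordering in SOR-type methods. *Numer. Math.*, 135, 1207-1220.

SUN, R. and M. HONG (2015). Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680.

SUN, R. and Y. YE (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Programming*, 185, 487-520.

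*Tight complexity of randomly permuted coordinate descent* (2026). Preprint, arXiv:2612.09654.
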